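# A short proof of the uniform moderate deviations principle for kernel regression with equidistant design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the uniform moderate deviations principle of Mokkadem and Pelletier for the kernel estimator of a regression function, with equidistant design and i.i.d. errors having an exponential moment. A one-line inequality determines the limiting log-Laplace transform of the supremum itself, and one application of the Gärtner–Ellis theorem concludes. For the centered and normalized estimator, the argument needs only a bounded Lipschitz kernel that is nonzero somewhere on each half-line, and a speed that is negligible with respect to $nh_n$ and dominates $\log(1/h_n)$, where $h_n\to0$ is the bandwidth. It applies on the whole interval $[0,1]$.

**Résumé.** Nous donnons une preuve courte du principe de déviations modérées uniforme de Mokkadem et Pelletier, pour un plan équidistant et des erreurs i.i.d. ayant un moment exponentiel. Une inégalité élémentaire permet d'appliquer le théorème de Gärtner–Ellis directement au supremum.

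## 1. Introduction

Suppose that one observes

$$Y_i=\mu(t_i)+\varepsilon_i,\qquad t_i=\frac{i-1}{n},\qquad i=1,\dots,n,$$

where $\mu:[0,1]\to\mathbb R$ is unknown. The errors are independent, and their common law, which does not depend on $n$, has mean zero and variance $\sigma^2\in\,]0,\infty[$. Given a kernel $K$ and positive bandwidths $h_n\to0$, put

$$\mu_n(t)=\frac1{nh_n}\sum_{i=1}^nY_iK\Big(\frac{t-t_i}{h_n}\Big),\qquad I_n(t)=\frac1{nh_n}\sum_{i=1}^nK^2\Big(\frac{t-t_i}{h_n}\Big).$$

For a positive nonrandom sequence $(v_n)$, we study

$$Z_n(t)=v_n\,\frac{\mu_n(t)-\mathbb E(\mu_n(t))}{\sqrt{I_n(t)}}.$$

Moderate deviations principles (MDP) for kernel estimators were obtained by Gao (2003) for densities, and by Mokkadem, Pelletier and Thiam (2007) for regression with random design. Mokkadem and Pelletier (2006) used them to build confidence bands. For fixed designs, Beknazaryan, Sang and Xiao (2019) give Cramér-type estimates at a single point. The closest work is Mokkadem and Pelletier (2016), cited below as [MP], where the pointwise and uniform MDP for $Z_n$ are established.

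Recall that real random variables $(X_n)$ satisfy a large deviations principle (LDP) with speed $\nu_n\to\infty$ and good rate function $J$ when $J\ge0$ has compact level sets and

$$\limsup_{n\to\infty}\nu_n^{-1}\log\mathbb P(X_n\in F)\le-\inf_FJ,\qquad \liminf_{n\to\infty}\nu_n^{-1}\log\mathbb P(X_n\in O)\ge-\inf_OJ$$

for all closed $F$ and open $O$. An MDP for $\mu_n$ is an LDP for $Z_n(t)$, or for a supremum of $|Z_n|$. Throughout, $J(x)=x^2/(2\sigma^2)$.

The purpose of this note is to simplify the proof of the uniform MDP. The only earlier proof known to us is that of [MP]. It begins with a uniform approximation of Riemann sums, an expansion of the Laplace transform with two remainders, and a Chernoff bound. It then covers the interval by about $v_nh_n^{-3}$ balls, splits the error into three terms on each ball, and uses a separate large deviations estimate for $\sum|\varepsilon_i|$. Finally, it takes the lower bound from the pointwise MDP and passes from tails to an LDP through a lemma of Worms (2001).

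We use instead the following inequality. For every Lipschitz $f:[0,1]\to\mathbb R$ and every $r>0$,

$$\sup_{t\in[0,1]}e^{f(t)}\le e^{f(0)}+r\int_0^1e^{f(t)+f'(t)/r}\,dt.\tag{1}$$

Indeed, $e^f$ is absolutely continuous, and $x\le e^x$ gives $(e^f)'=f'e^f\le re^{f+f'/r}$ almost everywhere.

When $f$ is linear in the errors, so is $f+f'/r$, and for large $r$ its coefficients are almost those of $f$. The computation that proves the pointwise MDP therefore also bounds the right side of (1), with the exact constant. This yields the limiting log-Laplace transform of the supremum, and hence both bounds of the LDP at once. No covering or oscillation estimate is needed.

Bounding a supremum by one value and the integral of a derivative is a classical Sobolev-type device. See Gallagher (1967) and, for random maxima, Arguin et al. (2019, Section 2). Inequality (1) is a variant in which the derivative is moved into the exponent. Spokoiny (2009) also controls suprema through exponential moments of a field and of its gradient, using local entropy bounds. Viewing normalized regression weights as a curve on the unit sphere goes back to Hotelling (1939), and is applied to smoothers by Sun and Loader (1994). Our pointwise and bias computations are condensed forms of those in [MP].

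Section 2 contains the statements and Section 3 the proofs.

## 2. Assumptions and Main Results

Assumptions (A1)–(A3) below are those of [MP]. In the two theorems, the weaker (A0) replaces (A1), and (A2) is not used.

**(A0)** $K$ is bounded and Lipschitz, and vanishes identically neither on $]0,\infty[$ nor on $]-\infty,0[$.

**(A1)** $K$ is a Lipschitz probability density with mean zero and finite variance, and $|z|^mK(z)\to0$ as $|z|\to\infty$ for some $m>3$.

**(A2)** i) $\mu$ is Lipschitz on $[0,1]$. ii) $\mu'$ and $\mu''$ exist and are bounded on $]0,1[$.

**(A3)** $\mathbb E(e^{a|\varepsilon_1|})<\infty$ for some $a>0$.

Assumption (A1) implies (A0): the kernel is continuous and tends to zero at infinity, and a density with mean zero charges both half-lines.

### 2.1. Moderate deviations principles

**Theorem 1 (Pointwise MDP).** *Assume (A0), (A3) and*

$$v_n\to\infty,\qquad \frac{nh_n}{v_n^2}\to\infty.\tag{2}$$

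*For each $t\in[0,1]$, the LDP on $\mathbb R$ holds for $(Z_n(t))$, with speed $nh_n/v_n^2$ and good rate function $J$.*

**Theorem 2 (Uniform MDP).** *Assume (A0), (A3) and*

$$v_n\to\infty,\qquad \frac{nh_n}{v_n^2\log(1/h_n)}\to\infty.\tag{3}$$

*For any nonempty nonrandom sets $T_n\subset[0,1]$, the LDP on $\mathbb R^+$ holds for $(\sup_{t\in T_n}|Z_n(t)|)$, with speed $nh_n/v_n^2$ and good rate function $J$.*

These statements contain Theorems 1 and 2 of [MP]. There, one assumes in addition (A1), (A2) i) and $v_n/(nh_n^2)\to0$. Moreover, $t$ is an interior point and $T_n=[\rho_n,1-\rho_n]$, where

$$0<\rho_n<\tfrac12,\qquad\rho_n\to0,\qquad \rho_n/h_n\to\infty,\qquad v_n(h_n/\rho_n)^{m-2}\to0.\tag{4}$$

**Remark 1.** Theorem 2 allows $T_n=[0,1]$. It also covers, for instance, $h_n=1/\log n$ and $v_n=\sqrt n/\log n$, for which no sequence $(\rho_n)$ satisfies (4).

**Remark 2.** Our $I_n(t)$ is the quantity written $I(K^2,t,h_n)$ in [MP]. The definition of $I(G,t,u_n)$ printed there has $G^2$ in place of $G$. This is a misprint, as Lemma 1 of that paper and the proof of its Lemma 2 show.

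The extra conditions are needed here only to control the bias. For completeness, we also recover the two corollaries of [MP]. Let $\widetilde Z_n(t)=v_n(\mu_n(t)-\mu(t))/\sqrt{I_n(t)}$, and consider the conditions

$$v_nh_n^2\to0,\qquad \frac{v_n}{nh_n^2}\to0.\tag{5}$$

**Corollary 1.** *Assume (A1), (A2) i), (A3), (2) and (5). If $\mu$ is twice differentiable at $t\in\,]0,1[$, the conclusion of Theorem 1 holds for $(\widetilde Z_n(t))$.*

**Corollary 2.** *Assume (A1)–(A3) and (3)–(5). The conclusion of Theorem 2 holds for $(\sup_{t\in[\rho_n,1-\rho_n]}|\widetilde Z_n(t)|)$.*

## 3. Proofs

On $\mathbb R^n$, we write $\langle\cdot,\cdot\rangle$ for the scalar product, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. The letters $c,C$ denote positive constants independent of $n$ and of the point $t$ over which a supremum is taken. The integer $n$ is always large enough. Set

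$$\varepsilon=(\varepsilon_i)_{i\le n},\qquad k_n(t)=\Big(K\Big(\frac{t-t_i}{h_n}\Big)\Big)_{i\le n},\qquad w_n(t)=\frac{k_n(t)}{|k_n(t)|},\qquad\lambda_n=\frac{\sqrt{nh_n}}{v_n}.$$

The speed is thus $\lambda_n^2$. Since $|k_n(t)|^2=nh_nI_n(t)$, which is positive by Lemma 1 below,

$$\lambda_n^2Z_n(t)=\lambda_n\langle w_n(t),\varepsilon\rangle.\tag{6}$$

The only large deviations result we quote is the following textbook one, which [MP] also uses.

**Gärtner–Ellis theorem** (Dembo and Zeitouni (1998), Theorem 2.3.6). *Let $\nu_n\to\infty$. Suppose that $\nu_n^{-1}\log\mathbb E(e^{u\nu_nX_n})\to\Lambda(u)$ for every $u\in\mathbb R$, where $\Lambda$ is finite and differentiable on $\mathbb R$. Then $(X_n)$ satisfies the LDP with speed $\nu_n$ and good rate function $\Lambda^*(x)=\sup_u(ux-\Lambda(u))$.*

### 3.1. Proof of Theorems 1 and 2

Note that (3) implies (2), and that (2) implies $nh_n\to\infty$. We use two lemmas.

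**Lemma 1.** *Under (A0) and (2), for all $s,t\in[0,1]$,*

$$I_n(t)\ge c,\qquad \|w_n(t)\|_\infty\le \frac{C}{\sqrt{nh_n}},\qquad |w_n(t)-w_n(s)|\le Ch_n^{-3/2}|t-s|.$$

**Lemma 2.** *Assume (A0), (A3) and (2). Fix $u\in\mathbb R$ and a nonnegative sequence $\eta_n\to0$. Uniformly in $t\in[0,1]$ and in $y\in\mathbb R^n$ with $|y|\le\eta_n$,*

$$\lambda_n^{-2}\log\mathbb E\big(\exp\langle u\lambda_nw_n(t)+y,\varepsilon\rangle\big)\to\frac{\sigma^2u^2}{2}.$$

#### 3.1.1. Proof of Lemma 1

By (A0), there are $\kappa,\ell>0$ and closed intervals $A_+\subset\,]0,\infty[$ and $A_-\subset\,]-\infty,0[$ of length $\ell$ on which $|K|\ge\kappa$. Take $A=A_+$ if $t\ge1/2$, and $A=A_-$ otherwise. As soon as $h_nA_\pm\subset\,]-1/2,1/2[$, the interval $t-h_nA$ lies in $]0,1[$. It then contains at least $\ell nh_n-1\ge\ell nh_n/2$ design points, so that $I_n(t)\ge\kappa^2\ell/2$.

Hence $|k_n(t)|\ge c\sqrt{nh_n}$, and the second bound follows because $K$ is bounded. Since $K$ is Lipschitz,

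$$|w_n(t)-w_n(s)|\le\frac{2\,|k_n(t)-k_n(s)|}{|k_n(t)|}\le\frac{C\sqrt n\,|t-s|/h_n}{\sqrt{nh_n}},$$

which is the third bound. ∎

#### 3.1.2. Proof of Lemma 2

By (A3), $\psi(x)=\log\mathbb E(e^{x\varepsilon_1})$ is finite and smooth near $0$, and $\psi(x)\sim\sigma^2x^2/2$ as $x\to0$. Put $b=u\lambda_nw_n(t)+y$. Lemma 1 and $|w_n(t)|=1$ give

$$\|b\|_\infty\le\frac{C|u|}{v_n}+\eta_n\to0,\qquad \Big|\frac{|b|}{\lambda_n}-|u|\Big|\le\frac{\eta_n}{\lambda_n}\to0.$$

By independence, uniformly in $t$ and $y$,

$$\log\mathbb E(e^{\langle b,\varepsilon\rangle})=\sum_{i=1}^n\psi(b_i)=(1+o(1))\frac{\sigma^2|b|^2}{2}=\lambda_n^2\Big(\frac{\sigma^2u^2}2+o(1)\Big).\qquad∎$$

#### 3.1.3. Proof of Theorem 1

In view of (6), Lemma 2 with $y=0$ is the hypothesis of the Gärtner–Ellis theorem, with $\Lambda(u)=\sigma^2u^2/2$ and $\Lambda^*=J$. ∎

#### 3.1.4. Proof of Theorem 2

Fix $u\in\mathbb R$, and apply (1) with $f(t)=u\lambda_n\langle w_n(t),\varepsilon\rangle$ and $r=r_n=\lambda_nh_n^{-2}$. The nonrandom curve $w_n$ is Lipschitz by Lemma 1. For almost every $t$, we therefore have

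$$f(t)+\frac{f'(t)}{r_n}=\big\langle u\lambda_nw_n(t)+uh_n^2w_n'(t),\,\varepsilon\big\rangle,\qquad |uh_n^2w_n'(t)|\le C|u|\sqrt{h_n}\to0.$$

Take expectations in (1). By (6), Tonelli's theorem and Lemma 2,

$$\mathbb E\Big(\sup_{t\in[0,1]}e^{u\lambda_n^2Z_n(t)}\Big)\le(1+r_n)\exp\Big(\frac{\sigma^2u^2}{2}\lambda_n^2+o(\lambda_n^2)\Big)=\exp\Big(\frac{\sigma^2u^2}{2}\lambda_n^2+o(\lambda_n^2)\Big).\tag{7}$$

The last equality holds because $r_n\to\infty$ and $\log r_n=\log\lambda_n+2\log(1/h_n)=o(\lambda_n^2)$ by (3).

Let $M_n=\sup_{t\in T_n}|Z_n(t)|$, which is measurable since $Z_n$ is continuous, and set

$$\Lambda_n(u)=\lambda_n^{-2}\log\mathbb E\big(e^{u\lambda_n^2M_n}\big).$$

For $u\ge0$ and any nonrandom $s_n\in T_n$,

$$e^{u\lambda_n^2Z_n(s_n)}\le e^{u\lambda_n^2M_n}\le\sup_{t\in[0,1]}e^{u\lambda_n^2Z_n(t)}+\sup_{t\in[0,1]}e^{-u\lambda_n^2Z_n(t)}.$$

Lemma 2 on the left, and (7) for $u$ and $-u$ on the right, show that $\Lambda_n(u)\to\sigma^2u^2/2$.

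For $u<0<\delta$, Jensen's inequality for the convex function $x\mapsto x^{u/\delta}$ and the bound $M_n\ge0$ give

$$\frac u\delta\,\Lambda_n(\delta)\le\Lambda_n(u)\le0.$$

The left side tends to $u\sigma^2\delta/2$. Since $\delta$ is arbitrary, $\Lambda_n(u)\to0$.

Thus $\Lambda_n(u)\to\Lambda(u)=\sigma^2\max(u,0)^2/2$ for every real $u$. This function is finite and differentiable on $\mathbb R$, and $\Lambda^*$ equals $J$ on $\mathbb R^+$ and $+\infty$ elsewhere. As $M_n$ takes its values in $\mathbb R^+$, the Gärtner–Ellis theorem gives Theorem 2. ∎

### 3.2. Proof of Corollaries 1 and 2

Let $B_n(t)=\mathbb E(\mu_n(t))-\mu(t)$. Take $T_n=\{t\}$ for Corollary 1, and $T_n=[\rho_n,1-\rho_n]$ for Corollary 2. By Lemma 1,

$$\sup_{T_n}|\widetilde Z_n-Z_n|\le\beta_n:=Cv_n\sup_{T_n}|B_n|.$$

Replacing $Z_n$ by $\widetilde Z_n$ changes the normalized log-Laplace transforms of Sections 3.1.3 and 3.1.4 by at most $|u|\beta_n$. It therefore suffices to prove that $\beta_n\to0$.

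The number $\mathbb E(\mu_n(t))$ is a Riemann sum of mesh $1/n$ for the function $s\mapsto h_n^{-1}\mu(s)K((t-s)/h_n)$ on $[0,1]$, whose Lipschitz constant is at most $Ch_n^{-2}$. Extend $\mu$ by zero outside $[0,1]$, and put $R_t(x)=\mu(t+x)-\mu(t)-x\mu'(t)$. Since $K$ is a density with mean zero,

$$|B_n(t)|\le\frac{C}{nh_n^2}+\int_{\mathbb R}|R_t(-h_nz)|\,K(z)\,dz.\tag{8}$$

For Corollary 1, the point $t$ is fixed. The ratio $R_t(x)/x^2$ is bounded near $0$ by Taylor's formula, and away from $0$ because $\mu$ is bounded. The integral in (8) is thus $O(h_n^2)$, and (5) gives $\beta_n\to0$.

For Corollary 2, (A2) yields, uniformly in $t\in T_n$, the bounds $|R_t(x)|\le Cx^2$ for $|x|<\rho_n$ and $|R_t(x)|\le C(1+|x|)$ for all $x$. Since $K(z)\le C|z|^{-m}$ and $\rho_n/h_n\ge1$, the integral in (8) is at most

$$Ch_n^2+C\int_{|z|\ge\rho_n/h_n}|z|^{1-m}\,dz\le Ch_n^2+C\Big(\frac{h_n}{\rho_n}\Big)^{m-2}.$$

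Conditions (4) and (5) give $\beta_n\to0$. ∎

## References

Arguin, L.-P., Belius, D., Bourgade, P., Radziwiłł, M. and Soundararajan, K., 2019. Maximum of the Riemann zeta function on a short interval of the critical line, *Comm. Pure Appl. Math.* **72**, 500–535. arXiv:1612.08575.

Beknazaryan, A., Sang, H. and Xiao, Y., 2019. Cramér type moderate deviations for random fields, arXiv:1902.02723.

Dembo, A. and Zeitouni, O., 1998. *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

Gallagher, P.X., 1967. The large sieve, *Mathematika* **14**, 14–20.

Gao, F., 2003. Moderate deviations and large deviations for kernel density estimators, *J. Theoret. Probab.* **16**, 401–418.

Hotelling, H., 1939. Tubes and spheres in $n$-spaces, and a class of statistical problems, *Amer. J. Math.* **61**, 440–460.

Mokkadem, A. and Pelletier, M., 2006. Confidence bands for densities, logarithmic point of view, *Alea* **2**, 231–266.

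[MP] Mokkadem, A. and Pelletier, M., 2016. Moderate deviations principles for the kernel estimator of nonrandom regression functions, *Afrika Statistika* **11**.

Mokkadem, A., Pelletier, M. and Thiam, B., 2007. Large and moderate deviations principles for kernel estimators of the multivariate regression, arXiv:math/0703341.

Spokoiny, V., 2009. A penalized exponential risk bound in parametric estimation, arXiv:0903.1721.

Sun, J. and Loader, C.R., 1994. Simultaneous confidence bands for linear regression and smoothing, *Ann. Statist.* **22**, 1328–1345.

Worms, J., 2001. Moderate and large deviations of some dependent variables, Part II: some kernel estimators, *Math. Methods Statist.* **10**, 161–193.
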